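\documentclass[conference]{IEEEtran}
\usepackage{amsmath, amssymb, amsfonts, amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{url}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Fairness-Sensitive PageRank Approximation\\ in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fairness-Sensitive PageRank (FSPR) chooses the jump vector that gives each group a prescribed share of PageRank with the smallest Euclidean change to the scores. The standard dense solution takes cubic time, and the known linear-time mean-field estimate has no error guarantee. In this work, we give a deterministic approximation scheme that runs in nearly linear time for fixed accuracy $\varepsilon$ and teleportation probability. On every directed network, for any number of groups and any feasible targets, it finds a nonnegative jump vector whose utility loss is at most that of exact FSPR and whose group masses miss the targets by at most $\varepsilon$ in total. The mass of this vector is within $\varepsilon$ of one. It can be made exactly one by raising the teleportation probability by at most $\varepsilon$. No such change is needed if a constant fraction of the nodes link only to nodes of bounded in-degree, as in sparse power-law networks with finite mean. On those networks, with two groups and for all feasible targets outside a set of measure $\varepsilon$, we also obtain exact fairness and recover the correction that FSPR makes to PageRank to relative error $\varepsilon$. The main tool is an approximate projection onto the cone of PageRank vectors that needs only polylogarithmically many passes over the edges, however large the hubs are.
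\end{abstract}

\section{Introduction}
Rankings computed from a social network decide who is seen in it. PageRank \cite{brin} can give a minority less than its share of this visibility, as both simulations and analyses of homophilic network models show \cite{espin,stoica,borgs}. A useful correction has to meet a fairness target, stay close to the original scores, and scale to the networks on which PageRank is used.

Tsioutsiouliklis et al.\ \cite{fspr} addressed the first two requirements with Fairness-Sensitive PageRank (FSPR). It keeps the links fixed and selects, among all fair jump vectors, the one with the least utility loss. This is a quadratic program with a dense $N\times N$ matrix. Kumar et al.\ \cite{kumar} took up the third requirement. In the spirit of the mean-field analysis of PageRank \cite{fortunato}, they estimated FSPR in linear time from in-degrees and group labels. They report good agreement on real networks, but the estimate comes with no bound on its fairness or its loss. Other scalable methods solve different problems. Kariotakis and Konar \cite{fairrari} compute fair scores that are optimal for another objective on reversible chains and need not arise from a jump vector. The methods of \cite{links,liu} change the network. To our knowledge, no nearly linear time algorithm with a worst-case guarantee has been published for FSPR itself.

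The difficulty comes from hubs. They can make the condition number of the problem polynomial in $N$, and they can make the norm of the PageRank vector exceed the optimal loss by a factor of order $\sqrt N$. An approximation that is within one percent of every score can then have a loss far above the optimum.

In this work, we give an approximation scheme for FSPR that reads the edges only polylogarithmically many times, for fixed accuracy $\varepsilon$ and teleportation probability $\nu$. For feasible targets, it has the following guarantees.
\begin{itemize}
\item On \emph{every} directed network and for any number of groups, it finds a nonnegative jump vector of mass $1\pm\varepsilon$ with total fairness gap at most $\varepsilon$ and loss \emph{at most the optimum} (Theorem~\ref{thm:main}(a)).
\item The jump vector can be made a probability vector on \emph{dispersed} networks, in which a constant fraction of the nodes have no link to a hub. It can be made one on every network if $\nu$ may increase by $\varepsilon$ (Theorem~\ref{thm:main}(b,c)).
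\item On dispersed networks with two groups, fairness can be made exact for targets bounded away from the ends of the feasible range. For all feasible targets outside a set of measure $\varepsilon$, the distance to exact FSPR is at most $\varepsilon$ times the distance from FSPR to PageRank (Theorem~\ref{thm:exact}).
\end{itemize}

The new ingredient is Proposition~\ref{prop:oracle}. Given arbitrary scores, it finds either a nearby PageRank vector or a hyperplane that separates them from all PageRank vectors, with only a polylogarithmic factor between the distance and the margin. It starts above the given scores and moves down, while each node has an allowance for falling below its score. Allowances that block progress are doubled. Each node blocks progress only a few times and PageRank walks are short, so every relevant walk is unblocked at least half of the time. This yields the hyperplane when progress stops.

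Several of the surrounding ideas are known. The description of attainable PageRank vectors by linear inequalities appears in \cite{contreras}. Multiplicative growth of variables is the basis of width-independent solvers for positive linear programs \cite{luby,young}. Our hyperplane uses the classical duality between values and occupation measures in optimal stopping \cite{puterman}. Boosting a crude dual oracle to accuracy $1+\varepsilon$ follows work on transshipment \cite{sherman,zuzic}, and we analyze this step by the standard potential argument for perceptron-like updates \cite{grove}.

\section{Fair PageRank Approximation}
\label{sec:approx}
Consider a directed, possibly weighted, network with node set $V$, $N\ge2$ nodes and $M$ edges. Let $P$ be its row-stochastic transition matrix, in which the row of a sink is uniform. Fix $\nu\in(0,1/2]$ and put $c=1-\nu$ and $B=cP$. The PageRank vector of a jump vector $v\ge0$ is the solution of
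\begin{equation*}
p=\nu v+B^\top p .
\end{equation*}
It has the same total mass as $v$. These vectors form the cone
\begin{equation*}
\cK=\{p:(I-B^\top)p\ge0\}\subseteq\mathbb{R}^V_{\ge0},
\end{equation*}
and the jump vector of $p\in\cK$ is $(I-B^\top)p/\nu$. We write $r$ for the original PageRank, whose jump vector is $\one/N$.

The nodes are partitioned into groups $C$ with targets $\phi_C\ge0$ that sum to one. With $p(C)=\sum_{j\in C}p(j)$, the fair score vectors and the total fairness gap are
\begin{gather*}
\cX=\{b\ge0: b(C)=\phi_C\text{ for all }C\},\\
\Gap(p)=\sum_C|p(C)-\phi_C| .
\end{gather*}
The targets are \emph{feasible} if $\cK\cap\cX\neq\emptyset$. The \emph{utility loss} of $p$ is $\|p-r\|_2$, the square root of the loss in \cite{fspr}. FSPR is the vector $p^*\in\cK\cap\cX$ of least loss, and $\OPT=\|p^*-r\|_2$.

Inequalities, minima, positive parts and scalar functions act on vectors entrywise. The vector $x|_U$ equals $x$ on $U$ and zero elsewhere. A \emph{pass} is one multiplication by $P$ or $P^\top$ together with $O(N)$ other operations, and costs $O(M+N)$. We count exact real operations, including $\exp$ and $\ln$.

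Fairness is controlled by the $\ell_1$ norm and loss by the $\ell_2$ norm. For a guess $\rho\in(0,2]$ of the optimal loss, we therefore use
\begin{equation*}
\|d\|=\max\{\|d\|_1,\ \|d\|_2/\rho\}.
\end{equation*}
This norm and its dual $\|\cdot\|_*$ are monotone in the absolute values of the entries, and
\begin{equation}
\|y'+y''\|_*\le\|y'\|_\infty+\rho\|y''\|_2 .
\label{eq:dual}
\end{equation}

\subsection{Lowering a PageRank Vector}
Fix $p\in\cK$ and an integer $D\ge1$, and let $a=(I-B^\top)p\ge0$. We wish to lower $p$ by at most a given vector $u\ge0$ without leaving $\cK$. Define $F(u)=x^D$, where
\begin{equation}
x^0=0,\qquad x^k=\min\{u,\ a+B^\top x^{k-1}\}.
\label{eq:F}
\end{equation}

\begin{lemma}
\label{lem:F}
The map $F$ is nondecreasing, $0\le F(u)\le u$, and $p-F(u)\in\cK$. Given $u,w\ge0$, one can compute in $O(D)$ passes a vector $g\ge0$ such that, for all $u'\ge0$,
\begin{align}
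\ip{g}{u}&\le\ip{w}{F(u)},\label{eq:g1}\\
\ip{w}{F(u')}&\le\ip{w}{F(u)}+\ip{g}{u'}.\label{eq:g2}
\end{align}
\end{lemma}

\begin{proof}
By induction, $x^k$ is nondecreasing in $k$ and in $u$. Hence $x^D\le a+B^\top x^D$, which says that $p-x^D\in\cK$.

Let $E_k$ be the set of nodes at which $x^k=u$. For any $u'$, run \eqref{eq:F} with the choices frozen: in step $k$, take the first argument of the minimum on $E_k$ and the second elsewhere. The result $\tilde F(u')$ is affine in $u'$ with nonnegative coefficients. By induction, $\tilde F(u')\ge F(u')$, with equality at $u'=u$. Write $\ip{w}{\tilde F(u')}=g_0+\ip{g}{u'}$ with $g_0\ge0$ and $g\ge0$. Then $g_0+\ip{g}{u}=\ip{w}{F(u)}$, and both inequalities follow. Finally, $g=\sum_{k=1}^D\omega^k|_{E_k}$, where $\omega^D=w$ and $\omega^{k-1}=B(\omega^k|_{V\setminus E_k})$.
\end{proof}

\subsection{Repair or Separation}
\label{sec:oracle}
Fix a tolerance $\delta\in(0,1]$. We measure a deviation $d\ge0$ by $H(d)=\ip{s(d)}{d}$, where
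\begin{equation*}
s(t)=\frac1\delta\min\Bigl\{1,\frac{Nt}{\delta}\Bigr\}+\frac{t}{(\delta\rho)^2}.
\end{equation*}
The function $s$ is increasing, $s(2t)\le2s(t)$, and $s(1)\ge1$. Also $s(t)\le\Lambda t$ with $\Lambda=N\delta^{-2}+(\delta\rho)^{-2}$. We have $\|d\|_2\le\delta\rho\sqrt{H(d)}$. Splitting the entries at $\delta/N$ gives $\|d\|_1\le\delta+\delta H(d)$. With \eqref{eq:dual}, these bounds give
\begin{gather}
H(d)\le1\ \Longrightarrow\ \|d\|\le2\delta,\label{eq:H1}\\
\|s(d)\|_*\le\bigl(1+\sqrt{H(d)}\bigr)/\delta.\label{eq:H2}
\end{gather}
The parameters of Algorithm~\ref{alg} are
\begin{equation}
\begin{aligned}
W&=\Lambda N/\nu, & D&=\lceil\nu^{-1}\ln(64W^2)\rceil,\\
m&=\lceil\log_2(128W)\rceil, & T&=2Dm,\\
\tau&=1/(64T), & \Pi&=\lceil2\tau^{-1}\ln W\rceil .
\end{aligned}
\label{eq:param}
\end{equation}
In particular, $c^DW^2\le1/64$ and $\tau\le1/128$. Put $\Phi=2(\Pi+1)$. In the algorithm, $o$ is the overshoot of $p$ above $b$, and $X_t$ is the allowance for lowering $p$ by more than $o$.

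\begin{algorithm}[t]
\caption{Repair or separate a probability vector $b$}
\label{alg}
\begin{algorithmic}[1]
\STATE $p\gets\sum_{k=0}^{D-1}(B^\top)^k\one$
\STATE $o\gets(p-b)_+$; \textbf{if} $H(o)\le1$ \textbf{then return} $p$
\STATE $a\gets(I-B^\top)p$; \ $w\gets s(o)/H(o)$; \ $X_1\gets2^{-m}\one$
\FOR{$t=1,\dots,T$}
\STATE $x_t\gets F(o+X_t)$
\STATE \textbf{if} $\ip{w}{\min\{x_t,o\}}\ge\tau$ \textbf{then} set $p\gets p-x_t$ and go to line 2
\STATE $w_t\gets w|_{\{j:\,x_t(j)<o(j)\}}$
\STATE $g_t\gets$ the vector of Lemma~\ref{lem:F} for $o+X_t$ and $w_t$
\STATE $J_t\gets\{j: g_t(j)>s(X_t(j))\}$
\STATE $X_{t+1}\gets X_t+X_t|_{J_t}$
\ENDFOR
\STATE $f\gets w_T/2-s(X_{T+1})$; \ $\lambda\gets0$
\STATE repeat $D$ times: $\lambda\gets(f+B\lambda)_+$
\STATE \textbf{return} $y=(\delta/3)(I-B)\lambda$
\end{algorithmic}
\end{algorithm}

\begin{proposition}
\label{prop:oracle}
For every probability vector $b$, Algorithm~\ref{alg} uses $O(\Pi TD)$ passes and returns one of the following:
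\begin{itemize}
\item[(R)] a vector $p\in\cK$ with $\|p-b\|\le\Phi\delta$;
\item[(S)] a vector $y$ with $\|y\|_*\le1$, $\ip{y}{b}\le-\delta/12$, and $\ip{y}{q}\ge0$ for all $q\in\cK$.
\end{itemize}
\end{proposition}

\begin{proof}
The initial $p$ satisfies $(I-B^\top)p=\one-(B^\top)^D\one\ge0$, because $c^DN\le1$. It also satisfies $p\ge\one\ge b$ and $\|p\|_1\le N/\nu$. By Lemma~\ref{lem:F}, $p$ decreases and stays in $\cK$. A \emph{phase} begins at each execution of line 3. In every phase, $\ip{w}{o}=1$ and
\begin{equation}
\begin{gathered}
\|o\|_1\le N/\nu,\qquad \|a\|_1=\nu\|p\|_1\le N,\\
1<H(o)\le W^2,\qquad \|w\|_\infty\le W .
\end{gathered}
\label{eq:size}
\end{equation}

\emph{Step 1: the allowances stay small.} If the test in line 6 fails in round $t$, then
\begin{equation}
\ip{w_t}{x_t}<\tau,\qquad \ip{w_t}{o}>1-\tau .
\label{eq:fail}
\end{equation}
Indeed, $\ip{w}{\min\{x_t,o\}}$ is the sum of the nonnegative terms $\ip{w_t}{x_t}$ and $\ip{w-w_t}{o}$.

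Let $S_t=\ip{s(X_t)}{o+X_t}$. Then $S_1\le\Lambda2^{-m}\cdot2N/\nu\le1/64$. Doubling $X_t(j)$ multiplies the $j$th term by at most four. The definition of $J_t$, \eqref{eq:g1} and \eqref{eq:fail} therefore give
\begin{equation*}
S_{t+1}-S_t\le3\ip{g_t}{o+X_t}\le3\ip{w_t}{x_t}\le3\tau .
\end{equation*}
Consequently, throughout the phase,
\begin{equation}
\ip{s(X_t)}{o}+H(X_t)=S_t\le1/16 .
\label{eq:S}
\end{equation}
Since $s(1)\ge1$, all allowances stay below one. Thus \emph{each node belongs to at most $m$ of the sets $J_t$} in one phase.

\emph{Step 2: repair.} When line 6 updates $p$, the overshoot becomes $o'=o-\min\{x_t,o\}$. Hence
\begin{equation*}
H(o')\le\ip{s(o)}{o'}\le(1-\tau)H(o).
\end{equation*}
By \eqref{eq:size}, there are at most $\Pi$ phases, and the bound on passes follows. Moreover, $p-x_t\ge\min\{p,b\}-X_t$. So the deficit $(b-p)_+$, initially zero, grows by at most $X_t$ in each update. By \eqref{eq:H1} and \eqref{eq:S}, $\|X_t\|\le2\delta$. If line 2 returns $p$, its deficit has norm at most $2\Pi\delta$ and its overshoot has norm at most $2\delta$. This proves (R).

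\emph{Step 3: a stopping problem.} Suppose now that all $T$ tests of a phase fail, and put $X=X_{T+1}$. The map $\lambda\mapsto(f+B\lambda)_+$ contracts the maximum norm by the factor $c$. Let $\lambda^*$ be its fixed point, $U=\{j:\lambda^*(j)>0\}$, and $y^*=(I-B)\lambda^*$. The fixed-point equation gives
\begin{equation}
y^*=f\ \text{ on }U,\qquad f\le y^*\le0\ \text{ off }U .
\label{eq:y}
\end{equation}
Give a walk $(j_1,\dots,j_k)$, with $k\ge1$, the weight $a(j_1)B_{j_1j_2}\cdots B_{j_{k-1}j_k}$. Let $x(j)$ be the total weight of the walks that stay in $U$ and end at $j$. Then $x=(a+B^\top x)|_U$. Both $x$ and $\lambda^*$ vanish off $U$, so
\begin{equation}
\begin{aligned}
\ip{y^*}{p}=\ip{\lambda^*}{a}&=\ip{\lambda^*}{x-B^\top x}\\
&=\ip{y^*}{x}=\ip{f}{x}.
\end{aligned}
\label{eq:duality}
\end{equation}

\emph{Step 4: short walks are rarely blocked.} We show that $\ip{f}{x}\le1/64$. Let $z_t^k$ be the part of $x$ contributed by walks that have at most $k$ nodes and avoid $J_t$. Then
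\begin{equation*}
z_t^k\le x|_{V\setminus J_t},\qquad z_t^k\le a+B^\top z_t^{k-1},\qquad z_t^0=0 .
\end{equation*}
Induction in \eqref{eq:F} gives $z_t^D\le F(x|_{V\setminus J_t})$. The vectors $x_t$ are nondecreasing in $t$, so $w_T\le w_t$. Off $J_t$ we have $g_t\le s(X_t)\le s(X)$. By \eqref{eq:g2} and \eqref{eq:fail},
\begin{equation}
\ip{w_T}{z_t^D}\le\ip{w_t}{F(x|_{V\setminus J_t})}\le\tau+\ip{s(X)}{x}.
\label{eq:round}
\end{equation}
By Step 1, a walk with at most $D$ nodes meets $J_t$ for at most $Dm=T/2$ values of $t$. Let $\bar x$ be the contribution of all such walks to $x$. Averaging \eqref{eq:round} over $t$ gives
\begin{equation*}
\tfrac12\ip{w_T}{\bar x}\le\tau+\ip{s(X)}{x}.
\end{equation*}
The longer walks have total weight at most $c^D\|a\|_1/\nu\le c^DW$. Hence $\ip{w_T}{x-\bar x}\le c^DW^2\le1/64$, and
\begin{equation}
\ip{f}{x}\le\tau+1/128\le1/64 .
\label{eq:fx}
\end{equation}

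\emph{Step 5: separation.} By \eqref{eq:y}, \eqref{eq:fail} and \eqref{eq:S},
\begin{equation*}
\ip{y^*}{o}\ge\ip{f}{o}\ge\frac{1-\tau}{2}-\frac1{16}\ge\frac38 .
\end{equation*}
At a node where $b>p$ we have $w=0$, so $f\le0$ and $y^*\le0$ there. Since $b=p-o+(b-p)_+$, \eqref{eq:duality} and \eqref{eq:fx} give
\begin{equation*}
\ip{y^*}{b}\le1/64-3/8 .
\end{equation*}
Also $|y^*|\le|f|\le w/2+s(X)$. By \eqref{eq:H2}, $H(o)>1$ and $H(X)\le1/16$, this gives $\|y^*\|_*\le9/(4\delta)$.

The computed $\lambda$ satisfies $\|\lambda-\lambda^*\|_\infty\le c^D\|\lambda^*\|_\infty\le c^DW/\nu$. So $(I-B)\lambda$ differs from $y^*$ by at most $2c^DW/\nu\le1/64$ in each entry. It therefore has dual norm at most $3/\delta$ and inner product at most $-1/4$ with $b$. Finally, $\lambda\ge0$ implies $\ip{(I-B)\lambda}{q}=\ip{\lambda}{(I-B^\top)q}\ge0$ for $q\in\cK$. This proves (S).
\end{proof}

\subsection{Enforcing the Group Targets}
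We now move through fair score vectors until one of them is close to a reference vector and can be repaired. Given $\eta\in(0,1/2]$, let $\delta$ be the largest power of $1/2$ for which $\Phi\delta\le\eta$.

\begin{proposition}
\label{prop:boost}
Let $\tilde r$ be any probability vector. With $O(\delta^{-2}\log N)$ iterations, each calling Algorithm~\ref{alg} at most once, one can either find $p\in\cK$ with
\begin{equation*}
\Gap(p)\le\eta,\qquad\|p-\tilde r\|_2\le(1+2\eta)\rho,
\end{equation*}
or conclude that no $q\in\cK\cap\cX$ has $\|q-\tilde r\|_2\le\rho$.
\end{proposition}

\begin{proof}
On $\cX$, define
\begin{equation*}
R(b)=\sum_jb(j)\ln b(j)+\frac{\|b-\tilde r\|_2^2}{2\rho^2}.
\end{equation*}
By Pinsker's inequality, the first term is $1$-strongly convex in $\ell_1$ on probability vectors. Hence $R$ is $1$-strongly convex in $\|\cdot\|$.

Put $\alpha=\delta/24$ and start from $\theta=0$. In each iteration, let $b_\theta$ maximize $\ip{\theta}{b}-R(b)$ over $\cX$, and compute $b\in\cX$ with $\|b-b_\theta\|\le\alpha$ (Appendix~\ref{app}). If $\|b-\tilde r\|_2>(1+\eta)\rho$, set
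\begin{equation*}
y=\frac{\tilde r-b}{\rho\|\tilde r-b\|_2}.
\end{equation*}
Otherwise, run Algorithm~\ref{alg} on $b$. In case (R), $\|p-b\|\le\eta$, so $p$ has the required properties and we stop. In case (S), take the returned $y$. Then replace $\theta$ by $\theta+\alpha y$.

Suppose that $q\in\cK\cap\cX$ and $\|q-\tilde r\|_2\le\rho$. For both choices of $y$, we have $\|y\|_*\le1$ and $\ip{y}{q-b}\ge\delta/12$; for the first choice, this inner product is at least $\eta\ge\delta$. Hence $\ip{y}{q-b_\theta}\ge\alpha$. Consider
\begin{equation*}
\Psi(\theta)=\max_{b'\in\cX}\bigl\{\ip{\theta}{b'-q}-R(b')+R(q)\bigr\}\ge0 .
\end{equation*}
By strong convexity, the expression in braces is at most $\Psi(\theta)-\frac12\|b'-b_\theta\|^2$. Therefore
\begin{equation*}
\Psi(\theta+\alpha y)-\Psi(\theta)\le\alpha\ip{y}{b_\theta-q}+\frac{\alpha^2}{2}\le-\frac{\alpha^2}{2}.
\end{equation*}
Since $\Psi(0)\le\frac12+\ln N$, there are at most $(1+2\ln N)/\alpha^2$ updates. If this number is exceeded, no such $q$ exists.
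\end{proof}

The reference vector is arbitrary. With a single group, Proposition~\ref{prop:boost} thus also fits a jump vector to prescribed scores, a least-squares version of the control problem in \cite{contreras}.

\subsection{The Approximate Jump Vector}
The vector found above has mass within $\eta$ of one. Dividing it by its mass preserves the ranking, but may add about $\eta\|r\|_2$ to the loss. We instead correct the mass on many nodes at once.

The \emph{load} of node $j$ is $\sum_iP_{ij}$. It is at most $k_{\mathrm{in}}(j)+1$, and the average load is one. For $1\le K\le N$, call the network \emph{$K$-dispersed} if at least $N/K$ nodes have no edge to a node of load greater than $K$. Sinks count among these nodes.

This condition places no bound on the largest degree. For $K\ge2$, it holds whenever the nodes of in-degree greater than $K-1$ receive at most $N/2$ edges in total. In particular, it holds with $K=O(1)$ if the fraction of nodes of in-degree at least $k$ is $O(k^{-\beta})$ for a fixed $\beta>1$. It also holds with $K=O(1)$ if a constant fraction of the nodes are sinks.

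Below, $\tilde O$ hides powers of the logarithms of $N$, $1/\nu$ and the inverse accuracy parameters.

\begin{theorem}
\label{thm:main}
Let the targets be feasible and $\varepsilon\in(0,1/2]$. A deterministic algorithm computes a jump vector $\hat v\ge0$ whose PageRank vector $\hat p$ satisfies
\begin{equation*}
\|\hat p-r\|_2\le\OPT,\qquad\Gap(\hat p)\le\varepsilon,
\end{equation*}
in each of the following settings.
\begin{itemize}
\item[(a)] On every network, in $\tilde O(\nu^{-5}\varepsilon^{-2})$ passes. The mass of $\hat v$ lies in $[1-\varepsilon,1+\varepsilon]$.
\item[(b)] On every $K$-dispersed network, in $\tilde O(K^4\nu^{-7}\varepsilon^{-4})$ passes. Here $\hat v$ is a probability vector.
\item[(c)] On every network, in $\tilde O(\nu^{-7}\varepsilon^{-4})$ passes. Here $\hat v$ is a probability vector and $\hat p$ uses a teleportation probability $\hat\nu\in\{\nu,\nu+\varepsilon\}$, while $r$ and $\OPT$ still refer to $\nu$.
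\end{itemize}
\end{theorem}

\begin{proof}
We prove correctness here and count passes in Section~\ref{sec:ours}. Let $Z$ be the set of nodes with no edge to a node of load greater than $K$. Put $\sigma=\varepsilon/4$, $\rho_0=\varepsilon/(2\sqrt N)$, and
\begin{equation*}
\begin{array}{lll}
\text{(a)} & \eta=\varepsilon/24, & h=0,\\
\text{(b)} & \eta=\varepsilon^2\nu/(32K^2), & h=\one|_Z/|Z|,\\
\text{(c)} & \eta=\varepsilon^2\nu/32, & h=\one/N .
\end{array}
\end{equation*}

\emph{The reference vector.} For $n$ with $c^nN\le1/2$, let
\begin{equation}
\tilde r=\frac{\nu}{N(1-c^n)}\sum_{k=0}^{n-1}(B^\top)^k\one .
\label{eq:rtilde}
\end{equation}
This is a probability vector with $\|\tilde r-r\|_1\le2c^n$ and $(I-B^\top)\tilde r\ge\frac{\nu}{2N}\one$. Take $n=\tilde O(1/\nu)$ so that $\|\tilde r-r\|_1\le\eta\rho_0$.

If $\Gap(\tilde r)\le3\varepsilon/4$, then $\Gap(r)\le\varepsilon$, and we return the uniform jump vector with $\hat\nu=\nu$. Otherwise, both $r$ and $\tilde r$ have gap at least $\varepsilon/2$. Since $\Gap(q)\le\sqrt N\|q-p^*\|_2$ for every $q$, both $\OPT$ and $\rho^*=\|p^*-\tilde r\|_2$ are at least $\rho_0$. Hence
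\begin{equation*}
\|\tilde r-r\|_2\le\eta\,\OPT,\qquad\rho^*\le(1+\eta)\OPT .
\end{equation*}

\emph{Searching for the loss.} Proposition~\ref{prop:boost} returns a vector whenever $\rho\ge\rho^*$, and so for $\rho=2$. Maintain $\rho_-\le\rho^*$ and a value $\rho_+$ at which a vector was returned, starting from $\rho_0$ and $2$. Test their geometric mean and replace the appropriate endpoint, until $\rho_+\le(1+\eta)\rho_-$. The vector $p\in\cK$ returned at $\rho_+$ has $\Gap(p)\le\eta$ and
\begin{equation*}
\|p-\tilde r\|_2\le(1+2\eta)(1+\eta)^2\OPT\le(1+5\eta)\OPT .
\end{equation*}

\emph{The output.} Let $\mu=p(V)-1$, so that $|\mu|\le\eta$. Define
\begin{equation*}
q=(1-\sigma)p+\sigma\tilde r,\qquad\hat p=q-(1-\sigma)\mu h .
\end{equation*}
Then $\Gap(\hat p)\le2\eta+2\sigma\le\varepsilon$, so the mass of $\hat p$ is within $\varepsilon$ of one. In (b) and (c), it is exactly one.

In all cases $6\eta+\eta\|h\|_2/\rho_0\le\sigma$; in (b), use $\|h\|_2\le\sqrt{K/N}$. Therefore
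\begin{align*}
\|\hat p-r\|_2&\le(1-\sigma)\|p-\tilde r\|_2+\eta\|h\|_2+\eta\,\OPT\\
&\le\bigl(1-\sigma+6\eta+\eta\|h\|_2/\rho_0\bigr)\OPT\le\OPT .
\end{align*}

It remains to check that $\hat v=(I-(1-\hat\nu)P^\top)\hat p/\hat\nu$ is nonnegative, where $\hat\nu=\nu$ in (a) and (b), and $\hat\nu=\nu+\varepsilon$ in (c). We have
\begin{equation}
q\ge(I-B^\top)q\ge\frac{\varepsilon\nu}{8N}\one .
\label{eq:slack}
\end{equation}
This settles (a). In (b), a node of load greater than $K$ receives mass from $Z$ only through sinks, so $P^\top(\one|_Z)\le K\one$. Hence $|(I-B^\top)h|\le(K^2/N)\one$, and \eqref{eq:slack} suffices because $\eta K^2\le\varepsilon\nu/8$. In (c),
\begin{equation*}
\hat\nu\hat v\ge(I-B^\top)q+\varepsilon P^\top q-\frac{\eta}{N}(\one+P^\top\one)\ge0,
\end{equation*}
by \eqref{eq:slack} and $\eta\le\varepsilon^2\nu/8$.
\end{proof}

\section{Complexity Analysis of FSPR and the Proposed Approximation}
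We first explain why existing methods do not give Theorem~\ref{thm:main}, and then count the operations of our method.

\subsection{Complexity of Existing Methods}
\textbf{Dense Solution:} Forming $Q=\nu(I-B)^{-1}$ and the Hessian of the loss by standard dense methods takes $O(N^3)$ time and $O(N^2)$ memory \cite{kumar}.

\textbf{Mean-Field Estimate:} The closed form of \cite{kumar} for uncorrelated networks takes one pass. It gives group $C$ the mass $\nu\phi_C+cM_C/M$, where $M_C$ is the total in-degree of $C$. Its gap for that group is thus $c\,|M_C/M-\phi_C|$, which is small only if the in-degrees are already nearly fair.

\textbf{Iterative Methods:} Products with $Q$ can be approximated in a few passes, but the usual iteration bounds are polynomial in $N$ when hubs are present. For example, let half of the nodes, including a hub, link only to that hub. Give each remaining node only a self-loop. Let half of the latter nodes form a protected group with target $3/8$. This network is $2$-dispersed.

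The hub's column of $Q$ has $N/2$ entries of size at least $c$, while $Q\one=\one$. So $Q$ has condition number $\Omega(\sqrt N)$. Moving jump mass among the self-loop nodes shows that $\OPT\le N^{-1/2}$, whereas $\|r\|_2\ge1/4$.

Solvers for nonnegative data avoid the condition number, but measure error differently. Packing and covering solvers allow a relative error in each constraint \cite{young}. The least-squares method of \cite{nnls} has error relative to the squared norm of the fitted vector. In the example, either guarantee needs inverse-polynomial accuracy before it bounds the loss by $O(\OPT)$.

\subsection{Complexity of the Proposed Approximation}
\label{sec:ours}
Let $\ell=\ln(N/(\nu\eta))$. Every tested $\rho$ is at least $\rho_0$, so $\ln W=O(\ell+\ln(1/\delta))$. By \eqref{eq:param}, $\Phi=O(\nu^{-1}\ln^3W)$. It follows that $\delta=\Omega(\eta\nu/\ell^3)$ and $\ln W=O(\ell)$. Therefore
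\begin{equation*}
D=O(\ell/\nu),\quad T=O(\ell^2/\nu),\quad\Pi=O(\ell^3/\nu).
\end{equation*}
One call of Algorithm~\ref{alg} takes $O(\ell^6/\nu^3)$ passes, which also covers the $O(N\ell^2)$ operations of Appendix~\ref{app}. Proposition~\ref{prop:boost} uses $O(\ell^7/(\nu^2\eta^2))$ iterations, and the search tests $O(\ell)$ values of $\rho$. The total number of operations is
\begin{equation*}
O\bigl((M+N)\,\ell^{14}\,\nu^{-5}\eta^{-2}\bigr).
\end{equation*}
Substituting the three values of $\eta$ completes the proof of Theorem~\ref{thm:main}. The bound does not depend on the number of groups. Besides the network, the algorithm stores $O(N)$ numbers and the $ND$ bits that describe the sets $E_k$.

For many groups, a polylogarithmic dependence on $1/\varepsilon$ would have consequences beyond PageRank. Let $G$ be a column-stochastic matrix and $d$ a probability vector. Link a node for column $j$ to a node for row $i$ with weight $G_{ij}$, and give each row node a self-loop. Let the column nodes form one group with target $\nu$, and let row node $i$ form a group with target $c\,d(i)$. The fair jump vectors are exactly the solutions of $Gx=d$, $x\ge0$, placed on the column nodes. A gap of $\varepsilon$ gives an $\ell_1$ residual of $O(\varepsilon/\nu)$. Such an improvement would therefore solve all feasible systems of this form to high accuracy in nearly linear time.

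\section{Exact Fairness and Approximation Error}
Kumar et al.\ \cite{kumar} judge an approximation by its fairness gap and by its deviation from the exact FSPR scores. We now bound both in their two-group setting. Let $A$ be the protected group and $\phi$ its target. The feasible targets form an interval that contains $\phi_0=r(A)$. Taking convex combinations of optimal vectors shows that $\OPT(\phi)^2$ is convex on this interval. It vanishes at $\phi_0$, so $\OPT(\phi)$ is monotone on each side of $\phi_0$. Moreover,
\begin{equation}
|\phi-\phi_0|/\sqrt N\le\OPT(\phi)\le\sqrt2 .
\label{eq:range}
\end{equation}

\begin{theorem}
\label{thm:exact}
Consider a $K$-dispersed network with two groups, and let $\varepsilon\in(0,1/2]$.
\begin{itemize}
\item[(a)] Let $\gamma>0$, let $\phi-\gamma$ and $\phi+\gamma$ be feasible, and let $\Delta$ be the larger of their optimal losses. In $\tilde O(K^4\nu^{-7}\varepsilon^{-8}\gamma^{-4})$ passes one can compute a probability jump vector whose PageRank vector, at the given $\nu$, satisfies $\hat p(A)=\phi$ and
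\begin{align*}
\|\hat p-r\|_2^2&\le\OPT(\phi)^2+\varepsilon^2\Delta^2,\\
\|\hat p-p^*\|_2&\le\varepsilon\Delta .
\end{align*}
\item[(b)] For every feasible $\phi$ outside a set of Lebesgue measure at most $\varepsilon$, one can compute in $\tilde O(K^4\nu^{-7}\varepsilon^{-12})$ passes a probability jump vector with $\hat p(A)=\phi$ and
\begin{align*}
\|\hat p-r\|_2^2&\le(1+\varepsilon^2)\,\OPT(\phi)^2,\\
\|\hat p-p^*\|_2&\le\varepsilon\,\|p^*-r\|_2 .
\end{align*}
\end{itemize}
\end{theorem}

\begin{proof}
(a) We aim slightly past the target and then interpolate. Put $\kappa=\varepsilon^2\gamma$. Compute $\tilde r\in\cK$ as in \eqref{eq:rtilde}, with $\|\tilde r-r\|_1\le\kappa/(4\sqrt N)$. Let $\phi'=\phi+\kappa$ if $\tilde r(A)\le\phi$, and $\phi'=\phi-\kappa$ otherwise. Then $|\phi'-\phi_0|\ge3\kappa/4$, and \eqref{eq:range} gives $\|\tilde r-r\|_2\le\OPT(\phi')$.

Apply Theorem~\ref{thm:main}(b) with target $\phi'$ and accuracy $\kappa$. The gap of $r$ for this target exceeds $\kappa$, so the algorithm does not return the uniform jump vector. It explicitly computes a probability vector $p'\in\cK$ with $|p'(A)-\phi'|\le\kappa/2$ and loss at most $\OPT(\phi')$.

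The target $\phi$ lies between $\tilde r(A)$ and $p'(A)$. Let $\hat p$ be the convex combination of $\tilde r$ and $p'$ with $\hat p(A)=\phi$. Then $\hat p\in\cK\cap\cX$, and by convexity,
\begin{equation*}
\|\hat p-r\|_2^2\le\OPT(\phi')^2\le\OPT(\phi)^2+\frac{\kappa}{\gamma}\Delta^2 .
\end{equation*}
Since $p^*$ is the Euclidean projection of $r$ onto $\cK\cap\cX$,
\begin{equation*}
\|\hat p-p^*\|_2^2\le\|\hat p-r\|_2^2-\|p^*-r\|_2^2\le\varepsilon^2\Delta^2 .
\end{equation*}

(b) Put $\Gamma=\ln(12\sqrt N/\varepsilon)$ and $\gamma=\varepsilon/(4\Gamma)\le\varepsilon/8$. Discard the feasible targets within $\varepsilon/8$ of $\phi_0$ or of an end of the feasible interval. They have measure at most $\varepsilon/2$.

On the feasible targets to the right of $\phi_0+\varepsilon/8$, the function $\ln\OPT$ is nondecreasing, and it varies by at most $\Gamma$ by \eqref{eq:range}. Integrating over the remaining targets on that side gives
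\begin{equation*}
\int\bigl(\ln\OPT(\phi+\gamma)-\ln\OPT(\phi)\bigr)\,d\phi\le\gamma\Gamma=\frac{\varepsilon}{4}.
\end{equation*}
So the integrand exceeds one on a set of measure at most $\varepsilon/4$. On that side we also have $\OPT(\phi-\gamma)\le\OPT(\phi)$. The left side is symmetric. Outside a set of total measure at most $\varepsilon$, we therefore have $\Delta\le3\,\OPT(\phi)$. Apply (a) with $\varepsilon/3$ in place of $\varepsilon$.
\end{proof}

In the metrics of \cite{kumar}, part (b) gives a FairnessGap of zero. It gives a UtilityLoss, defined there as $\|\hat p-p^*\|_1/N$, of at most $\varepsilon$ times the root-mean-square change that FSPR makes to the scores. The exceptional set depends on the network and could contain a particular target of interest, such as the population share. Part (a) applies to every interior target.

\section{Conclusion}
For fixed accuracy and teleportation probability, the utility of exact FSPR can be matched in nearly linear time on every directed network, if the group masses may miss their feasible targets by $\varepsilon$ in total. On dispersed networks with two groups, the original problem can be approximated to relative error with all constraints met exactly, for all but a small set of targets. Neither result assumes a random graph model or the absence of degree correlations.

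The results are theoretical. The powers of the logarithm and of the accuracy parameters are large, and we have not tested the algorithm on data. We also do not obtain a nearly linear bound on arbitrary networks when both the teleportation probability and the total mass must be kept exactly.

\appendices
\section{Computing the Fair Iterates}
\label{app}
The maximization defining $b_\theta$ separates over the groups. A group with $\phi_C=0$ receives zeros. For any other group, the maximizer is positive and satisfies
\begin{equation*}
\ln b_\theta(j)+b_\theta(j)/\rho^2=z_j+\beta,\qquad j\in C .
\end{equation*}
Here $z_j$ is $\theta(j)+\tilde r(j)/\rho^2$, shifted so that $\max_{j\in C}z_j=0$, and the scalar $\beta$ is determined by $b_\theta(C)=\phi_C$. The largest entry lies in $[\phi_C/N,\phi_C]$. Hence $\beta$ lies in $[\ln(\phi_C/N),\ \ln\phi_C+\rho^{-2}]$, an interval of length $\ln N+\rho^{-2}$.

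Let $\chi$ be the inverse of $t\mapsto t+e^t/\rho^2$, so that $\ln b_\theta(j)=\chi(z_j+\beta)$. It is increasing and $1$-Lipschitz. For $z\le\rho^{-2}$ we have $\chi(z)\le0$, and so $\chi(z)\in[z-\rho^{-2},z]$. For a trial value of $\beta$ and a small tolerance $\xi$, bisection therefore finds each entry within a factor $e^{\pm\xi}$ in $O(\log(4/(\rho\xi)))$ steps.

Now bisect on $\beta$, and stop when the computed sum is within a factor $e^{\pm2\xi}$ of $\phi_C$. Until then, the computed and true sums lie on the same side of $\phi_C$, so each decision is correct. The logarithm of the true sum is $1$-Lipschitz in $\beta$, so the search stops by the time the interval has length $\xi$.

All entries are increasing in $\beta$. Their total error at termination is therefore $O(\xi\phi_C)$, and this remains true after rescaling them to sum to $\phi_C$. We obtain $b\in\cX$ with $\|b-b_\theta\|=O(\xi/\rho)$. Taking $\xi$ to be a small constant multiple of $\delta\rho$ gives $\|b-b_\theta\|\le\delta/24$ in $O(N\log^2W)$ operations.

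\end{document}
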